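\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Minimax Regret in Grouped Regression via the Capacity of Its Symmetry Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When predictors come in groups, the lasso, the group lasso and the hierarchical lasso suit different coefficient vectors. We ask how closely one estimator can match, at every coefficient vector, the best of all methods that respect the symmetries of the problem. The setting is the Gaussian linear model with known variance, squared error loss, and $p$ coefficients bounded by $B$, where the covariance of the least squares estimate has eigenvalues in $[1,B^2]$. The symmetries may form any permutation group that preserves this covariance, so the groups of variables may be disjoint, nested or overlapping. We show that the minimax regret is $\CC^{1+o(1)}$, up to a fixed power of $B\log p$, where $\CC$ is the Shannon capacity of the channel that reports the least squares estimate only up to symmetry. The bound is attained by an empirical Bayes rule on small disjoint blocks, for which we give no efficient algorithm. For an orthogonal design with $K$ disjoint groups of size $m\le K$ and $B$ proportional to $\sqrt{\log K}$, the regret is $K^{o(1)}$ if and only if $\log m=o((\log K)^{1/3})$.
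\end{abstract}

\begin{quote}\small
{\bf Keywords}: Channel capacity; Compound decision; Empirical Bayes; Grouped variables; Oracle property
\end{quote}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),
\end{equation}
and that the $p$ columns of $X$ are organized in known groups, such as the levels of a factor or the genes of a pathway. Write $\beta_k$ for the coefficients of the $k$th group. Yuan and Lin (2006) penalize $\sum_k\|\beta_k\|_2$, and Zhao, Rocha and Yu (2009) penalize $\sum_k\|\beta_k\|_\infty$. The hierarchical lasso of Zhou and Zhu (2010) writes each coefficient as a group multiplier times an individual effect. For disjoint groups this leads to the penalty $\sum_k\|\beta_k\|_1^{1/2}$, which was also studied by Huang, Ma, Xie and Zhang (2009).

In the simulations of Zhou and Zhu (2010), the group lasso is the more accurate method when all variables of an active group matter, and the hierarchical lasso is more accurate when only some do. The oracle property of Fan and Li (2001), which they prove for an adaptive version, concerns coefficients far above the noise level and does not settle such comparisons. One would like a single estimator that is nearly as accurate as all of these methods at every $\beta$.

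The methods have one feature in common. If the variables are relabeled in a way that preserves the groups and the matrix $X^TX$, the estimate is relabeled in the same way. The best estimator with this equivariance, chosen with knowledge of $\beta$, is therefore a benchmark for all of them, and for any other penalty that treats the labels alike. The excess risk over this benchmark is called the regret.

When all permutations are allowed, this is the compound decision problem of Robbins (1951) and Hannan and Robbins (1955); see also Weinstein (2021). Jiang and Zhang (2009) give upper bounds relative to the best coordinatewise rule, and Polyanskiy and Wu (2021) give lower bounds. Greenshtein and Ritov (2009), Han and Niles-Weed (2024), Han, Niles-Weed, Shen and Wu (2025) and Liang and Han (2025) compare that rule with the best equivariant one. For grouped means, Zhang (2005) applies empirical Bayes within each group separately. Saha and Guntuboyina (2020) borrow strength across $K$ vectors of length $m$, with bounds that involve $(\log K)^{m+1}$. Abramovich and Grinshtein (2013) and Cai, Zhang and Zhou (2022) obtain worst-case rates under sparsity at two levels. We know of no published result that gives the size of the regret for a general group structure.

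In this paper we find that size for every permutation group $\Gamma$ of symmetries, when the coefficients are bounded and the design has full rank and is well conditioned. Let $\CC$ be the largest mutual information between $\beta$ and the $\Gamma$-orbit of the least squares estimate. Under assumption (\ref{assume}) below, the minimax regret satisfies
\[
\frac{\CC}{\log(pB^2/\CC)}\ \le\ \Reg\ \le\ (B\log ep)^{A}\;\CC\,
\exp\left\{A\sqrt{\log(\CC+3)\log\log(\CC+3)}\right\},
\]
where $A$ is an absolute constant.

The lower bound follows from the identity of Guo, Shamai and Verd\'u (2005) between information and mean squared error. In the other direction, that identity controls only an average of the regret over noise levels. This is not enough, because Bayes risks can jump as the noise level varies (Niles-Weed and Zadik 2020). Our upper bound rests on a structure theorem: at a cost controlled by $\CC$, any symmetry group can be replaced by that of a few classes of small, disjoint, exchangeable blocks. The theorem is in the spirit of Babai and Pyber (1994), who showed that a permutation group with few orbits on subsets has a large alternating composition factor.

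Section 2 defines the oracle and the capacity. Section 3 gives the structure theorem and the estimator, and Section 4 gives the regret bounds. Section 5 evaluates them for orthogonal designs, and Section 6 discusses limitations. All proofs are in the Appendix.

\section{The Equivariant Oracle}

Let $X$ have rank $p$ and let $\sigma$ be known. The least squares estimate in (\ref{model}), which we denote by $y$, is sufficient, and $y\sim N(\beta,\Sigma)$ with $\Sigma=\sigma^2(X^TX)^{-1}$. We assume throughout that, for some $B\ge1$,
\begin{equation}\label{assume}
\beta\in[-B,B]^p,\qquad I\preceq\Sigma\preceq B^2I .
\end{equation}
The condition $I\preceq\Sigma$ is only a choice of units. We write $\Lambda=\log(ep)$, and $A$ denotes an absolute constant that may change from line to line. The Hellinger distance is defined by $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

A {\it symmetry group} is any group $\Gamma$ of permutations of the variables whose permutation matrices commute with $\Sigma$. The main example consists of all such permutations that also map groups of variables to groups of variables. An estimator $t$ is {\it equivariant} if $t(gy)=gt(y)$ for all $g\in\Gamma$. Define
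\[
R_\Gamma(\beta)=\inf_{t\ \mathrm{equivariant}}\E_\beta\|t(y)-\beta\|^2,\qquad
\Reg(\Gamma)=\inf_{\hat\beta}\sup_{\beta\in[-B,B]^p}
\left\{\E_\beta\|\hat\beta-\beta\|^2-R_\Gamma(\beta)\right\}.
\]
The risk of an equivariant estimator is constant on the orbit $\Gamma\beta$, and the posterior mean under the uniform prior on that orbit is equivariant. Hence $R_\Gamma(\beta)$ is the Bayes risk of this prior.

The {\it capacity} of $\Gamma$ is
\[
\CC(\Gamma)=\sup_\pi I(\beta;\Gamma y),
\]
where $I(\cdot\,;\cdot)$ is mutual information and $\pi$ ranges over distributions of $\beta$ on $[-B,B]^p$. It is at most $pB^2/2$. Let $c_0=I(\omega;\omega+z)>0$, where $\omega$ is a uniform sign and $z$ is an independent standard normal variable.

\begin{lemma}\label{cap}
Let $G\subseteq\Gamma$ be symmetry groups.
\begin{enumerate}
\item[(a)] $R_G\le R_\Gamma$ and $\CC(\Gamma)\le\CC(G)\le\CC(\Gamma)+\log[\Gamma:G]$.
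\item[(b)] If $G$ permutes $n$ disjoint nonempty sets of variables and induces the group $\bar G$ on these sets, then $\CC(G)\ge c_0n-\log|\bar G|$. In particular, $\CC(G)\ge c_0$.
\item[(c)] Suppose that the sets in (b) all have size at least $M\ge16\Lambda^2$, and put $b=B/\|\Sigma\|^{1/2}\ge1$. Suppose that there are $J+1$ distributions on $[-b,b]$ whose convolutions with $N(0,1)$ are at pairwise Hellinger distance at least $M^{-1/4}$. Then $\min(n,J)\le3\CC(G)+2$.
\item[(d)] For $M\ge A$, such distributions exist with $\log J\ge(\log M)^2/(A\log\log M)$.
\end{enumerate}
\end{lemma}

\section{Block Empirical Bayes}

A {\it class} is a set of variables divided into $K$ blocks of equal size, each block being a copy of one index set on which a permutation group $H$ acts. The wreath product $H\wr S_K$ permutes the blocks arbitrarily and applies a separate element of $H$ inside each block. A {\it block group} is a direct product
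\[
W=\prod_{i=1}^r H_i\wr S_{K_i}
\]
whose $r$ classes partition the variables. We allow $K_i=1$. For $x\ge0$, put
\[
\LL(x)=\exp\left\{\sqrt{\log(x+3)\log\log(x+3)}\right\}.
\]
This function grows more slowly than every positive power of $x$.

\begin{theorem}\label{structure}
There are absolute constants $A_1$ and $A$ with the following property. Let $\Gamma$ be any symmetry group, and put $M=\lceil\Lambda^2\LL(\CC(\Gamma))^{A_1}\rceil$. Then there are a subgroup $G\subseteq\Gamma$ and a block group $W\supseteq G$ such that $W$ commutes with $\Sigma$, its blocks have size at most $M^2$, and
\[
r+\log[\Gamma:G]+\log[W:G]\le M^A\,\CC(\Gamma).
\]
\end{theorem}

The blocks need not be among the original groups of variables. Given $W$, we define a block diagonal matrix $\Sigma_0$. In a class with $K_i\ge2$, every diagonal block of $\Sigma_0$ is $\Sigma_{11}-\Sigma_{12}$, where $\Sigma_{kl}$ is the covariance between the $k$th and $l$th blocks of the class. If $K_i=1$, the block is $\Sigma_{11}$. The estimator is as follows.

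\begin{enumerate}
\item (Reduction) Choose $G$ and $W$ as in Theorem \ref{structure}.
\item (Standardization) Multiply the data and the parameter by $\Sigma_0^{-1/2}$.
\item (Prior estimation) In each class with $K_i\ge2$, split the blocks into two halves whose sizes differ by at most one. From each half, estimate an $H_i$-invariant prior for one block by the tests of Lemma \ref{class}(a) in the Appendix.
\item (Shrinkage) Replace each block by its posterior mean under standard normal noise and the prior from the other half. Use zero in classes with $K_i=1$. Multiply by $\Sigma_0^{1/2}$ and call the result $\bar\beta(y)$.
\item (Symmetrization) Report $\hat\beta(y)=|G|^{-1}\sum_{g\in G}g^{-1}\bar\beta(gy)$.
\end{enumerate}

As with the hierarchical lasso, the shrinkage of a coefficient depends on the other coefficients in its block. Here the form of that dependence is learned from the remaining blocks.

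\section{Oracle Property}

We first bound the regret of Steps 2--5 for an arbitrary block group.

\begin{theorem}\label{block}
Assume (\ref{assume}). Let $W$ be a block group that commutes with $\Sigma$, with $r$ classes and blocks of size at most $m$, and let $G$ be a subgroup of $W$. The estimator of Steps 2--5 satisfies, for every $\beta\in[-B,B]^p$,
\[
\E_\beta\|\hat\beta-\beta\|^2-R_G(\beta)\le(2mB\Lambda)^A\left\{\CC(W)+r+\log[W:G]\right\}.
\]
\end{theorem}

Combining this with Theorem \ref{structure} gives the upper bound in our main result.

\begin{theorem}\label{main}
Assume (\ref{assume}). For every symmetry group $\Gamma$, with $\CC=\CC(\Gamma)$,
\begin{equation}\label{maineq}
\frac{\CC}{\log(pB^2/\CC)}\ \le\ \Reg(\Gamma)\ \le\ \{B\Lambda\LL(\CC)\}^A\,\CC .
\end{equation}
The upper bound holds for the estimator of Steps 1--5. In particular, $\log\Reg(\Gamma)/\log\CC\to1$ along any sequence of problems with $\log\CC/\log(2B\Lambda)\to\infty$.
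\end{theorem}

Let $U$ denote the right side of (\ref{maineq}). At every $\beta\in[-B,B]^p$, the risk of $\hat\beta$ exceeds that of any equivariant method by at most $U$. If $\Gamma$ preserves the groups of variables, this covers the penalties of Section 1 and their adaptive versions. The tuning parameters may be invariant functions of $y$, or may be fixed with knowledge of $\beta$.

The estimator also adapts to every $\Gamma$-invariant set $\Theta\subseteq[-B,B]^p$. For $\beta\in\Theta$, the quantity $R_\Gamma(\beta)$ is the Bayes risk of a prior on $\Theta$, so
\[
\sup_{\beta\in\Theta}\E_\beta\|\hat\beta-\beta\|^2\le\inf_t\sup_{\beta\in\Theta}\E_\beta\|t-\beta\|^2+U .
\]
Thus $\hat\beta$ is asymptotically minimax, with constant one, over all such sets whose minimax risk is of larger order than $U$.

\section{Orthogonal Case}

Let $\Sigma=I$. For $K$ disjoint groups of size $m$, the symmetry group is $S_m\wr S_K$. When $m\le K$, the threshold for detecting a single variable is of order $\sqrt{\log K}$, so we take $B$ of that order.

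\begin{theorem}\label{disjoint}
Fix $a>0$. Let $\Sigma=I$, $B=a\sqrt{\log K}$ and $1\le m\le K$, and put $\gamma=\log m/(\log K)^{1/3}$. There are constants $c_1,c_2>0$, depending only on $a$, such that as $K\to\infty$,
\[
\min(1,c_1\gamma^{3/2})-o(1)\le\frac{\log\Reg(S_m\wr S_K)}{\log K}\le\min(1,c_2\gamma^{3/2})+o(1).
\]
\end{theorem}

If $\log m=o((\log K)^{1/3})$, one estimator matches all equivariant methods up to a total risk of $K^{o(1)}$. If $\log m$ exceeds a large multiple of $(\log K)^{1/3}$, the minimax regret is $K^{1+o(1)}$, so that there is a price for nearly every group.

Overlap can make the oracle unattainable. Arrange $p=K^2$ variables in a square, and let both the rows and the columns be groups. Then $|\Gamma|\le2(K!)^2$, and Lemma \ref{cap}(b), applied to the single variables, gives $\CC\ge c_0p-o(p)$. For fixed $B$, the lower bound in (\ref{maineq}) is then proportional to $p$.

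\section{Discussion}

The cost of competing with all equivariant methods is governed by one number, the capacity of the symmetry group. To the accuracy of (\ref{maineq}), nested and overlapping structures call for no estimator beyond empirical Bayes on disjoint blocks.

The results have several limits.
\begin{itemize}
\item They concern squared error. The estimator does not produce exact zeros, and we make no claim about selection consistency.
\item They require a design of full rank and exact symmetry of $X^TX$, as in orthogonal or balanced designs. For a design with no symmetry, the oracle is $\beta$ itself and the regret is the minimax risk.
\item We give no efficient implementation, and the constant $A$ is not optimized.
\item We do not know whether the factor $\LL(\CC)^A$ can be removed.
\end{itemize}

\section*{Appendix}

We use several times the variational inequality
\begin{equation}\label{dv}
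\E_P\psi\le\KL(P\|Q)+\log\E_Qe^{\psi}.
\end{equation}

\subsection*{Proof of Lemma \ref{cap}}

(a) A $\Gamma$-equivariant estimator is $G$-equivariant. The orbit $Gy$ determines $\Gamma y$, and given $\Gamma y$ it takes at most $[\Gamma:G]$ values.

For (b) and (c), add to $y$ an independent $N(0,\|\Sigma\|I-\Sigma)$ vector and divide by $\|\Sigma\|^{1/2}$. The added noise has a $G$-invariant law, so the new orbit is a randomized function of $Gy$. We may therefore assume that $\Sigma=I$ and that the coefficients range over $[-b,b]$.

(b) Let $\beta$ equal $\omega_i$ on the $i$th set and zero elsewhere, where the $\omega_i$ are independent uniform signs. The $n$ averages of $y$ over the sets carry information at least $c_0n$ about $\beta$. Given $Gy$, the vector of averages takes at most $|\bar G|$ values. The last claim is the case of one set containing all variables.

(c) Call the distributions $\nu_0,\ldots,\nu_J$, and put $n'=\min(n,J)$. Choose a uniformly random subset $S$ of $\{1,\ldots,n'\}$. Draw the coefficients in the $i$th set independently from $\nu_i$ if $i\in S$, and from $\nu_0$ otherwise. Classify each set among $\nu_0,\ldots,\nu_{n'}$ by maximum likelihood. The collection of labels found is a function of $Gy$. A given wrong label has likelihood at least that of the true label with probability at most $(1-M^{-1/2}/2)^M$. Hence $S$ is recovered except with probability $p^2e^{-\sqrt M/2}\le1/2$. Fano's inequality gives $\CC(G)\ge(n'/2-1)\log2$.

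(d) Let $q=\lfloor\log M/(8\log\log M)\rfloor$, and let $P_j$ be the Legendre polynomials. Consider the densities $\{1+\sum_{j=1}^qx_jP_j(\theta)\}/2$ on $[-1,1]$, where each $x_j\in[0,1/q]$ is a multiple of $1/(qM^{1/8})$. There are at least $M^{q/8}$ of them.

Suppose that two of these first differ at index $j$. Since
\[
\frac12\int_{-1}^1\theta^jP_j(\theta)\,d\theta=\frac{2^j(j!)^2}{(2j+1)!}\ge6^{-j},
\]
their $j$th moments differ by at least $6^{-j}/(qM^{1/8})$. The Hermite polynomial $\mathrm{He}_j(\theta+z)$ has mean $\theta^j$ and second moment $j!\sum_i\binom ji\theta^{2i}/i!\le2^jj!$. By the Cauchy--Schwarz inequality, the two moments differ by at most $2h\sqrt{2^jj!}$, where $h$ is the distance between the convolutions. For large $M$ we have $2q\,6^q\sqrt{2^qq!}\le M^{1/8}$, and so $h\ge M^{-1/4}$.

\subsection*{Proof of Theorem \ref{structure}}

We use standard facts about blocks of imprimitivity (Dixon and Mortimer 1996) and the following two results.
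\begin{itemize}
\item[(F1)] A primitive permutation group of degree $k$ that does not contain the alternating group $\Alt(k)$ has order less than $50k^{\sqrt k}$ (Mar\'oti 2002).
\item[(F2)] If a subgroup of a direct product of finite nonabelian simple groups projects onto every factor, then it is a direct product of full diagonal subgroups, taken over a partition of the factors (Scott 1980).
\end{itemize}

Call a number {\it small} if it is at most $M^A\CC(\Gamma)$, and call a subgroup of $\Gamma$ {\it large} if the logarithm of its index is small. We enlarge $A$ only a bounded number of times. By Lemma \ref{cap}(a), a large subgroup has small capacity.

Take $A_1$ so large that $M\ge16\Lambda^2$, that $c_0M\ge2\log p$, that $50k^{\sqrt k}\le e^{c_0k/2}$ for $k\ge2M$, and that Lemma \ref{cap}(d) provides $J>3\CC(\Gamma)+2$. The last requirement can be met because $(\log M)^2/\log\log M$ is at least an absolute constant times $(A_1^2/\log A_1)\log(\CC(\Gamma)+3)$.

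\medskip\noindent{\it Step 1: cells and atoms.}
By Lemma \ref{cap}(b), the number of orbits of $\Gamma$ on the variables is small. So the orbits of size less than $M$ have small total size.

In each other orbit, choose a block of imprimitivity that is minimal among those of size at least $M$, and call its translates {\it cells}. Choose a maximal block of imprimitivity properly contained in it, and call its translates {\it atoms}. Atoms have size less than $M$, and the stabilizer of a cell acts primitively on the atoms of that cell. By Lemma \ref{cap}(c), there are at most $3\CC(\Gamma)+2$ cells. Therefore the normal subgroup $\Gamma_1$ that maps every cell to itself is large.

\medskip\noindent{\it Step 2: alternating actions.}
Call a cell with $k$ atoms {\it giant} if $k\ge2M$ and the group induced by $\Gamma_1$ on its atoms contains $\Alt(k)$. The cells with $k<2M$ have a small total number of atoms.

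Consider a cell with $k\ge2M$ that is not giant. The group induced by $\Gamma_1$ is normal in a primitive group. If that primitive group contains $\Alt(k)$, the induced group is trivial, and otherwise (F1) applies. In both cases its order is at most $e^{c_0k/2}$. Lemma \ref{cap}(b), applied to all atoms of all such cells, shows that there are at most $2\CC(\Gamma_1)/c_0$ of these atoms.

Let $\Gamma_2$ consist of the elements of $\Gamma_1$ that map every atom of every non-giant cell to itself and act evenly on the atoms of each giant cell. This subgroup is large, and it is normal in $\Gamma_1$. On the atoms of any cell it therefore induces either the trivial group or $\Alt(k)$ with $k\ge2M$. By Lemma \ref{cap}(b), the cells of the first kind have small total size.

\medskip\noindent{\it Step 3: blocks.}
Apply (F2) to the action of $\Gamma_2$ on the atoms of the cells of the second kind. These cells fall into {\it regions}, one for each diagonal subgroup. Say that region $i$ has $u_i$ cells, each with $K_i$ atoms. Every automorphism of $\Alt(K_i)$ is induced by a permutation, because $K_i\ge7$. So the atoms in each cell of a region can be numbered $1,\ldots,K_i$ in such a way that every element of $\Gamma_2$ permutes the numbers identically in all its cells. The union of the atoms numbered $k$ is the $k$th {\it block} of the region. On the blocks, $\Gamma_2$ induces the full product $\prod_i\Alt(K_i)$.

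Lemma \ref{cap}(b), applied to the atoms of the regions with $u_i\ge M$, gives
\[
\CC(\Gamma_2)\ge\sum_{i:\,u_i\ge M}(c_0u_iK_i-K_i\log p)\ge\frac{c_0}2\sum_{i:\,u_i\ge M}u_iK_i .
\]
These regions thus have small total size. Call the other regions {\it good}. Their number is small and their blocks have size less than $M^2$. The set $E$ of variables outside the good regions has small size.

\medskip\noindent{\it Step 4: moving blocks rigidly.}
Fix a good region, with $K$ blocks of size $m$. We claim that, for any set $T$ of $M$ of its blocks, every even permutation of $T$ is induced by an element of $\Gamma_2$ that fixes all variables outside $T$.

Let $N$ be the subgroup of $\Gamma_2$ that maps every block outside $T$, in every region, to itself. It induces $\Alt(M)$ on $T$, and its orbits on the variables outside $T$ have size less than $M$. Let $N_0$ be the kernel of its action on these variables. Then $N/N_0$ embeds in a product of symmetric groups of degree less than $M$. Its composition factors have order at most $(M-1)!$, so it has no quotient $\Alt(M)$. Hence the image of $N_0$ in $\Alt(M)$ is a nontrivial normal subgroup. This proves the claim.

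We now use a block version of the classical commutator construction of a 3-cycle. Take two such sets $T$ and $T'$ that share only block 1. After renumbering, take $g$ supported on $T$ and sending block 1 to block 2, and $g'$ supported on $T'$ and sending block 1 to block 3. Let $\tau$ be the permutation that exchanges $x$ and $gx$ for each $x$ in block 1 and fixes everything else. It agrees with $g$ on $T'$, so
\[
gg'g^{-1}g'^{-1}=\tau\,(g'\tau g'^{-1}).
\]
The last factor exchanges $g'x$ and $gx$. The commutator is therefore a product of disjoint 3-cycles on the triples $\{x,gx,g'x\}$, all with the same orientation.

For each $k>3$, conjugate it by an element that fixes blocks 1 and 2 pointwise and sends block 3 to block $k$. Such an element exists by the claim. The resulting triples identify every block with block 1, so that the variables of the region get labels $(k,x)$. The elements just constructed act as 3-cycles on $\{1,2,k\}$ in the first label. Thus $\Gamma_2$ contains a copy of $\Alt(K)$ that acts on the first label only and fixes everything outside the region.

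\medskip\noindent{\it Step 5: the action inside blocks.}
Let $D$ consist of the elements of $\Gamma_2$ that are supported on blocks 1, 2, 3 and map each of them to itself. Let $H$ be the group that $D$ induces on block 1. Conjugation by the cycle $(1\,2\,3)$ shows that $D$ induces the same group on blocks 2 and 3. Let $G_*$ be generated by $D$ and $\Alt(K)$, so that $G_*\subseteq H\wr S_K$. For each $k\notin\{2,3\}$, some conjugate of $D$ is supported on blocks $k,2,3$ and induces $H$ on block $k$. So the elements of $G_*$ that map every block to itself induce all of $H^{K-2}$ on the blocks other than 2 and 3, and
\begin{equation}\label{order}
|G_*|\ge|H|^{K-2}K!/2 .
\end{equation}
Since $\Alt(K)$ is doubly transitive, it also follows that $G_*$ and $H\wr S_K$ have the same orbits on ordered pairs of variables.

Any element of $\Gamma_2$ is the product of an element of $\Alt(K)$ and an element $v\in\Gamma_2$ that acts on the region as $(k,x)\mapsto(k,v_kx)$. Let $\rho\in\Alt(K)$ be a 3-cycle with $\rho(1)=k$. The commutator $v\rho v^{-1}\rho^{-1}$ is supported on three blocks, maps each to itself, and acts on block $k$ as $v_kv_1^{-1}$. It is conjugate under $\Alt(K)$ to an element of $D$, so $v_kv_1^{-1}\in H$. The restriction of $\Gamma_2$ to the region therefore has order at most
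\[
m!\,|H|^{K-1}K!/2\le(m!)^2|G_*| .
\]

Let $G$ be the product of the groups $G_*$ over the good regions. Let $W$ be the product of the groups $H\wr S_K$, with each variable of $E$ as a further class of its own. Then $r$ is small. Writing $m_i$ for the block sizes and using (\ref{order}), we get
\[
[\Gamma_2:G]\le|E|!\prod_i(m_i!)^2,\qquad [W:G]\le\prod_i2(m_i!)^2,
\]
where the products run over the good regions. Both logarithms are small. Finally, $G$ and $W$ have the same orbits on ordered pairs, so $W$ commutes with $\Sigma$.

\bigskip

Theorem \ref{block} requires two more lemmas. For a prior $\pi$ on $\mathbb R^m$, let $f_\pi$ be its convolution with $N(0,I)$, and let $t_\pi(x)=x+\nabla\log f_\pi(x)$ be the posterior mean. The first lemma is a version of an inequality of Jiang and Zhang (2009) and Saha and Guntuboyina (2020), with explicit dependence on the dimension.

\begin{lemma}\label{score}
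If $\pi$ and $\pi'$ are supported on $[-R,R]^m$, where $R\ge1$, then
\[
\int\|t_{\pi'}-t_\pi\|^2f_\pi\le AmR^2\Lambda^7\{h^2(f_\pi,f_{\pi'})+1/p\}.
\]
\end{lemma}

\subsection*{Proof of Lemma \ref{score}}

First let $m=1$, and put $u=\log(f_{\pi'}/f_\pi)$, so that $u'=t_{\pi'}-t_\pi$ and $|u'|\le2R$. For $|\mathrm{Im}\,w|\le1/R$, the function $\Phi(w)=\int e^{\theta w-\theta^2/2}d\pi(\theta)$ satisfies $\mathrm{Re}\,\Phi(w)\ge\Phi(\mathrm{Re}\,w)/2$ and $|\Phi'(w)|\le R\,\Phi(\mathrm{Re}\,w)$. The same holds for $\pi'$. Hence $u$ extends analytically to this strip, with $|u'|\le4R$.

Let $S=R+\sqrt{2\log p}$. The mass of $f_\pi$ outside $[-S,S]$ is at most $1/p$. Cover $[-S,S]$ by consecutive intervals of length $\nu=1/(8S)$. On each such interval $F$, the density $f_\pi$ varies by a factor of at most 2, and $u$ varies by at most $1/4$. We claim that
\begin{equation}\label{local}
\sup_F(u')^2\le AS^2\Lambda^6\,\frac1\nu\int_F(1-e^{u/2})^2+AR^2/p .
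\end{equation}
If $|u|\ge1$ somewhere on $F$, the integrand is bounded below by a positive constant, and (\ref{local}) holds. Otherwise $u^2\le A(1-e^{u/2})^2$ on $F$. Let $v$ be the Taylor polynomial of $u$ of degree $k=\lceil\Lambda\rceil$ at the midpoint of $F$. Cauchy's estimate gives $|u'-v'|\le8R\,16^{-k}$ and $|u-v|\le8R\nu\,16^{-k}$ on $F$. Markov's inequality for polynomials and expansion in Legendre polynomials give
\[
\sup_F|v'|\le\frac{2k^2}\nu\sup_F|v|\le\frac{2k^2(k+1)}\nu\left(\frac1\nu\int_Fv^2\right)^{1/2}.
\]
Since $k^616^{-2k}\le A/p$, this proves (\ref{local}). Integrate (\ref{local}) against $f_\pi$ and sum over the intervals. As $(1-e^{u/2})^2f_\pi=(\sqrt{f_\pi}-\sqrt{f_{\pi'}})^2$ and $S^2\le AR^2\Lambda$, the case $m=1$ follows.

For general $m$, condition on all coordinates but the $j$th. The two conditional densities are normal mixtures with priors on $[-R,R]$, and their posterior means are the $j$th coordinates of $t_\pi$ and $t_{\pi'}$. Their squared Hellinger distance has mean at most $4h^2(f_\pi,f_{\pi'})$ under $f_\pi$, by the triangle inequality and because marginalization does not increase $h$. Apply the case $m=1$ and sum over $j$.

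\bigskip

The next lemma concerns one class. Part (a) follows Le Cam (1986), Yang and Barron (1999) and Birg\'e (2006). The permanent argument in part (b) is due to Han and Niles-Weed (2024); see also Liang and Han (2025). We add a bound on the resulting trace in terms of the capacity.

\begin{lemma}\label{class}
Let $\Theta\subset\mathbb R^m$ be compact and $H$-invariant, and let $K\le p$. Let $\CC_*$ be the capacity of $H\wr S_K$ when the parameter ranges over $\Theta^K$ and the noise is standard normal.
\begin{enumerate}
\item[(a)] There is an estimator $\hat\pi$, with values among the $H$-invariant priors on $\Theta$, with the following property. For every such prior $\pi$, if $\hat\pi$ is computed from $n\ge K/3$ independent draws from $f_\pi$, then
\[
\log\E\exp\{Kh^2(f_{\hat\pi},f_\pi)/96\}\le A(\CC_*+1).
\]
\item[(b)] Let $\theta_1,\ldots,\theta_K\in\Theta$ and $0<\eta\le1/\{6(m+\Lambda)\}$. Let $P_k'$ be the average over $g\in H$ of the $N(g\theta_k,(1-\eta)I)$ densities. Let $f'=K^{-1}\sum_kP'_k$, and let $F'$ be the average of $\bigotimes_kP'_{\rho(k)}$ over $\rho\in S_K$. Then
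\[
\log\int\frac{(F')^2}{(f')^{\otimes K}}\le A\Lambda(\CC_*+1).
\]
\end{enumerate}
\end{lemma}

\subsection*{Proof of Lemma \ref{class}}

(a) Put $J=\lceil e^{2\CC_*+2}\rceil$ and $\epsilon^2=2\log(2J)/K$. Suppose that $J$ of the densities $f_\pi$ were at pairwise distance at least $\epsilon$. Choose one of the priors at random and draw the $K$ blocks from it. Maximum likelihood depends only on the orbit of the data, and it errs with probability at most $Je^{-K\epsilon^2/2}=1/2$. Fano's inequality would give $\CC_*\ge\frac12\log J-\log2>\CC_*$. So the densities $f_\pi$ contain an $\epsilon$-net with fewer than $J$ points.

Two convex sets of densities at Hellinger distance at least $\delta$ can be tested from $n$ independent draws with both errors at most $e^{-n\delta^2/2}$ (Le Cam 1986, Chapter 16). For each pair of net points at distance $\delta\ge4\epsilon$, apply such a test to the balls of radius $\delta/4$ around them. For a net point $f$, let $d(f)$ be the largest distance to a point that beats it, or zero if none does. Let $f_{\hat\pi}$ minimize $d$.

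If $f_0$ is a net point within $\epsilon$ of $f_\pi$, then $h(f_{\hat\pi},f_0)\le\max\{4\epsilon,d(f_0)\}$, and $\Pr\{d(f_0)\ge x\}\le Je^{-Kx^2/24}$ for $x>0$. Therefore $h^2(f_{\hat\pi},f_\pi)\le34\epsilon^2+2d(f_0)^2$ and $\E e^{Kd(f_0)^2/48}\le1+J$. This proves (a).

(b) Define $P_k$ and $f$ in the same way as $P_k'$ and $f'$, but with variance 1. Put $a_k=\int P_k^2/(Kf)$. We first show that
\begin{equation}\label{trace}
\sum_ka_k\le8\CC_*+2 .
\end{equation}
Take independent uniform signs $\omega_k$. If $\omega_k=1$, let the $k$th block be a random $H$-translate of $\theta_k$. Otherwise let it be a random $H$-translate of a uniformly chosen $\theta_l$. The observed blocks $y_k$ are independent, with densities $(P_k+f)/2$ that sum to $Kf$.

The statistic $V_k=\sum_lP_k(y_l)/\{Kf(y_l)\}$ depends only on the orbit $O$ of the data. It has variance at most $a_k$, and $\E\omega_kV_k=(a_k-1/K)/2$. The inequalities of Pinsker and Cauchy--Schwarz give
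\[
I(\omega_k;O)\ge\frac12\E\{\E(\omega_k\mid O)^2\}\ge\frac{(a_k-1/K)^2}{8a_k}\ge\frac{a_k-2/K}8 .
\]
The signs are independent, so $\sum_kI(\omega_k;O)\le I(\omega;O)\le\CC_*$. This proves (\ref{trace}).

Next we change the variance. The ratio of the $N(0,(1-\eta)I)$ density to the $N(0,I)$ density is at most 2. It is at least $1/2$ where $\|z\|^2\le(\log2)/\eta$, and the complement has standard normal probability at most $1/p$. So $P_k'\le2P_k$ and $f'\ge(f-\zeta)/2$, for a function $\zeta\ge0$ with $\int\zeta\le1/p$. Where $f\ge2\zeta$, we have $f'\ge f/4$. Elsewhere, $\sum_k(P_k')^2/(Kf')\le Kf'\le4K\zeta$. Hence
\[
T:=\sum_k\int\frac{(P_k')^2}{Kf'}\le16\sum_ka_k+4\le128\,\CC_*+36 .
\]

The matrix $\Omega$ with entries $\int P_k'P_l'/(Kf')$ is positive semidefinite and doubly stochastic. Its eigenvalues $\sigma_j$ lie in $[0,1]$ and sum to $T$. Let $\xi$ be a circular complex normal vector with covariance $\Omega$. By Wick's formula and the inequality of arithmetic and geometric means, with $x=K/(K+1)$,
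\[
\int\frac{(F')^2}{(f')^{\otimes K}}=\frac{K^K}{K!}\,\mathrm{perm}\,\Omega
=\frac{K^K}{K!}\E\prod_k|\xi_k|^2\le\frac{\E\|\xi\|^{2K}}{K!}
\le x^{-K}\E e^{x\|\xi\|^2}=x^{-K}\prod_j\frac1{1-x\sigma_j}.
\]
By convexity, $-\log(1-x\sigma_j)\le\sigma_j\log(K+1)$. The logarithm of the right side is thus at most $1+T\log(K+1)$.

\subsection*{Proof of Theorem \ref{block}}

Put $\Delta=\CC(W)+r+\log[W:G]$, and write $x\lesssim\Delta$ for $x\le(2mB\Lambda)^A\Delta$.

\medskip\noindent{\it Step 1: the covariance.}
Let $V$ be the space of vectors fixed by $W$. Its dimension is at most $rm$. The matrix $\Sigma_0$ commutes with $W$, so both $\Sigma$ and $\Sigma_0$ preserve $V$ and $V^\perp$. An entry of $\Sigma-\Sigma_0$ depends only on the $W$-orbits of its two indices, so $\Sigma=\Sigma_0$ on $V^\perp$. Evaluating $\Sigma$ on vectors equal to $v$ and $-v$ on two blocks of a class, or to $v$ on the only block, shows that $I\preceq\Sigma_0\preceq B^2I$.

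From now on we work with the standardized data and parameter. Each block of the parameter ranges over a compact $H_i$-invariant set inside the ball of radius $R=B\sqrt m$. The noise covariance $\tilde\Sigma$ is the identity on $V^\perp$ and has eigenvalues in $[B^{-2},B^2]$.

Let $\CC_i$ be the capacity of class $i$ under standard normal noise. Under that noise, the components of the data in $V$ and $V^\perp$ are independent given the parameter. The orbit of the second component has the same law as under $\tilde\Sigma$, so it carries information at most $\CC(W)$. The first carries at most $\frac12\dim V\log(1+pB^2)$. Using independent priors on the classes, we obtain
\begin{equation}\label{sumcap}
\sum_i(\CC_i+1)\lesssim\Delta .
\end{equation}

\medskip\noindent{\it Step 2: comparison with a product model.}
Fix $\beta$, and put $\eta=1/\{6B^2(m+\Lambda)\}$. Following Han et al.\ (2025), we insert a variable $Z$ between the parameter and the data. In both of the following models, $y=Z+N(0,\eta I)$.
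\begin{itemize}
\item Under $P$, $\tilde\beta$ is uniform on $G\beta$, and $Z=\tilde\beta+N(0,\tilde\Sigma-\eta I)$.
\item Under $Q$, the blocks of $\tilde\beta$ are independent, and $Z=\tilde\beta+N(0,(1-\eta)I)$. A block in class $i$ has the law $\pi_i$ of a random $H_i$-translate of a random block of $\beta$ from that class.
\end{itemize}
Let $P^0$ be $P$ with $\tilde\Sigma$ replaced by $I$. The two noise covariances differ only on $V$, so $\KL(P_Z\|P_Z^0)\le AB^2\dim V$. The density of $P^0_Z$ is at most $[W:G]$ times the product over the classes of the densities $F'$ of Lemma \ref{class}(b). By (\ref{dv}) with $\psi=\log(P_Z^0/Q_Z)$, that lemma and (\ref{sumcap}),
\begin{equation}\label{kl}
\KL(P_{Z,y}\|Q_{Z,y})=\KL(P_Z\|Q_Z)\le2\KL(P_Z\|P_Z^0)+\log\int\frac{(P_Z^0)^2}{Q_Z}\lesssim\Delta .
\end{equation}

\medskip\noindent{\it Step 3: the oracle is close to a blockwise rule.}
Let $t_G(y)=\E_P(\tilde\beta\mid y)$ and $t(y)=\E_Q(\tilde\beta\mid y)$. The rule $t$ applies $t_{\pi_i}$ to each block of class $i$. Gaussian conditioning gives
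\[
\E_P(Z\mid y)=y-\eta\tilde\Sigma^{-1}(y-t_G),\qquad\E_Q(Z\mid y)=y-\eta(y-t).
\]
Under $Q$ and given $y$, the blocks of $Z$ are independent, and $Z=(1-\eta)y+\eta\tilde\beta+N(0,\eta(1-\eta)I)$. By Hoeffding's lemma, each block is sub-Gaussian in every direction, with variance proxy $\eta^2R^2+\eta$. Inequality (\ref{dv}) with linear $\psi$ then bounds the squared distance between the two conditional means of a block by $2(\eta^2R^2+\eta)$ times the divergence between its two conditional laws. The second law is a product, so these divergences sum to at most $\KL(P_{Z|y}\|Q_{Z|y})$. By the chain rule and (\ref{kl}),
\[
\E_P\|\tilde\Sigma^{-1}(y-t_G)-(y-t)\|^2\le2(R^2+1/\eta)\,\KL(P_{Z,y}\|Q_{Z,y})\lesssim\Delta .
\]
All points of $G\beta$ have the same projection on $V$, so $\tilde\beta-t_G\in V^\perp$. The vector inside the norm therefore equals $t-t_G+(\tilde\Sigma^{-1}-I)(y-\tilde\beta)$. The last term has mean squared norm at most $2B^2\dim V$. Hence
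\begin{equation}\label{gap}
\E_P\|t-t_G\|^2\lesssim\Delta .
\end{equation}

\medskip\noindent{\it Step 4: the blockwise rule can be learned.}
Let $\hat\pi_i$ be the prior estimated from the first half of class $i$, and put $h_i=h(f_{\hat\pi_i},f_{\pi_i})$. Let $S$ be the sum of $\|t_{\hat\pi_i}-t_{\pi_i}\|^2$ over the observed blocks in all second halves. Each term is at most $4R^2$.

Under $Q$ the observed blocks are independent, with density $f_{\pi_i}$ in class $i$. Take $\tau=AmR^2\Lambda^7$ with $A$ large. Lemma \ref{score} and the bound $e^x\le1+2x$ on $[0,1]$ give
\[
\E_Q(e^{S/\tau}\mid\text{first halves})\le\exp\Big\{\sum_{i:\,K_i\ge2}K_i(h_i^2+1/p)/96\Big\}.
\]
By Lemma \ref{class}(a), $\log\E_Qe^{S/\tau}\le A\sum_i(\CC_i+1)$. Now (\ref{dv}), (\ref{sumcap}) and (\ref{kl}) give $\E_PS\lesssim\Delta$. The same holds with the halves exchanged, and each class with $K_i=1$ contributes at most $R^2$. With (\ref{gap}), this yields $\E_P\|\bar\beta-t_G\|^2\lesssim\Delta$.

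Returning to the original coordinates multiplies this bound by at most $B^2$. Since $t_G$ is the posterior mean, the left side is then the average risk of $\bar\beta$ over $G\beta$ minus $R_G(\beta)$. By convexity, the risk of the symmetrized estimator $\hat\beta$ at $\beta$ is at most that average risk. The theorem follows.

\subsection*{Proof of Theorem \ref{main}}

Take $G$ and $W$ from Theorem \ref{structure}. Lemma \ref{cap}(a) gives $R_G\le R_\Gamma$ and $\CC(W)\le\CC(G)\le\CC+\log[\Gamma:G]$. Theorem \ref{block} with $m=M^2$ now gives the upper bound. Constant factors are absorbed because $\LL\ge\LL(0)>1$.

For the lower bound, note that the law of $\Gamma y$ depends on $\beta$ only through $\Gamma\beta$. It is therefore enough to consider $\Gamma$-invariant priors, and $I(\beta;\Gamma y)\le I(\Gamma\beta;y)$. For $0<s\le1$, let $y_s=\sqrt s\,\beta+N(0,\Sigma)$ and
\[
\delta_s=\E(\beta\mid y_s,\Gamma\beta)-\E(\beta\mid y_s).
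\]
Guo et al.\ (2005) show that, for a bounded random vector $\mu$ and independent standard normal $z$, the derivative of $I(\mu;\sqrt s\mu+z)$ in $s$ is half the minimum mean squared error of $\mu$. Apply this to $\mu=\Sigma^{-1/2}\beta$, with and without conditioning on $\Gamma\beta$. Since $I(\Gamma\beta;y_s)=I(\beta;y_s)-I(\beta;y_s\mid\Gamma\beta)$,
\[
\frac d{ds}I(\Gamma\beta;y_s)=\frac12\E\,\delta_s^T\Sigma^{-1}\delta_s\le\frac12\E\|\delta_s\|^2 .
\]
Given its orbit, $\beta$ is uniform. So $s\E\|\delta_s\|^2$ is the Bayes risk for estimating $\sqrt s\beta$ minus $\E R_\Gamma(\sqrt s\beta)$. This is at most $\Reg(\Gamma)$, because $\sqrt s\beta\in[-B,B]^p$. Also $I(\Gamma\beta;y_s)\le spB^2/2$. Integrating from $s$ to 1 and maximizing over the prior, we get
\[
\CC\le\frac{spB^2}2+\frac12\Reg(\Gamma)\log\frac1s .
\]
The choice $s=\CC/(pB^2)\le1/2$ gives the lower bound. The last assertion follows because $\log(pB^2/\CC)\le AB\Lambda$.

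\subsection*{Proof of Theorem \ref{disjoint}}

Write $L=\log K$ and $\ell=\log m$. Implied constants may depend on $a$. Since $p\le K^2$ and $c_0\le\CC\le pB^2/2$, Theorem \ref{main} gives $\log\Reg=\log\CC+o(L)$. It remains to bound $\CC$. Note that $\gamma^{3/2}L=\sqrt L\,\ell^{3/2}$.

\medskip\noindent{\it Lower bound.}
If $\ell<L^{1/4}$, the bound $\CC\ge c_0$ suffices. Otherwise let $q=\lfloor B\sqrt\ell/(4\pi)\rfloor$. Consider the densities $\{1+\sum_{j=1}^qx_j\cos(\pi j\theta/B)\}/(2B)$ on $[-B,B]$, where each $x_j\in[0,1/q]$ is a multiple of $1/(qm^{1/8})$. There are at least $m^{q/8}$ of them.

After convolution with $N(0,1)$, the mean of $\cos(\pi jy/B)$ is $\frac12x_je^{-(\pi j/B)^2/2}$, and the exponential factor is at least $m^{-1/32}$. Two different convolutions are thus at $L_1$ distance at least $m^{-5/32}/(2q)$. For large $K$, their Hellinger distance is at least $m^{-1/4}$. Lemma \ref{cap}(c) with $M=m$ gives $\min(K,m^{q/8}-1)\le3\CC+2$, as required.

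\medskip\noindent{\it Upper bound.}
We replace each observation by a discrete sufficient statistic. Put $w^2=\ell+L^{1/4}$, and cut the line into the intervals $[jw,(j+1)w)$. Suppose that a coordinate with mean $\theta$ takes the value $v$ in the $j$th interval. Let $b$ be the left endpoint if $\theta\ge jw$, and the right endpoint otherwise. Then $(\theta-b)(v-b)\ge0$, and we draw a Poisson variable $n$ with this mean. The joint density of $(v,n)$ is
\[
\frac1{\sqrt{2\pi}\,n!}\;e^{-(\theta-b)^2/2}|\theta-b|^n\;e^{-(v-b)^2/2}|v-b|^n .
\]
Given the {\it letter} $(j,b,n)$, the law of $v$ does not depend on $\theta$. If $x$ is the array of all letters, then $\Gamma y$ is a randomized function of $\Gamma x$. So $I(\beta;\Gamma y)$ is at most the entropy of $\Gamma x$.

The Poisson mean is at most $w(w+|v-\theta|)$, which gives $\E e^n\le2e^{4w^2}$. Call a letter {\it high} if $n>12w^2$. Then
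\[
\E\exp\{\tfrac12n\,1(n>12w^2)\}\le1+2e^{-2w^2}\le1+2/m .
\]
Call $x$ {\it typical} if all its intervals meet $[-B-4\sqrt L,B+4\sqrt L]$ and if, in every group, the values $n$ of the high letters sum to at most $12L$. By Markov's inequality and a union bound, $x$ is atypical with probability $O(K^{-5})$.

In a typical array there are $O(\sqrt L/w)$ possible pairs $(j,b)$. So there are $O(\sqrt L\,w)$ possible letters that are not high, and each occurs at most $m$ times in a group. A group also contains at most $L/w^2\le L^{3/4}$ high letters, each with $O(L^2)$ possible values. The number $\Upsilon$ of possible multisets of letters in a group therefore satisfies
\[
\log\Upsilon=O(\sqrt L\,w^3+L^{3/4}\log L)=O(\sqrt L\,\ell^{3/2})+o(L).
\]
An orbit is a multiset of $K$ such multisets, so there are at most $\min\{\Upsilon^K,(K+1)^\Upsilon\}$ typical orbits.

An atypical array can be coded letter by letter with lengths $O(1+|j|+n)$, whose second moments are $O(L^2)$. By the Cauchy--Schwarz inequality, the atypical arrays contribute $O(pLK^{-5/2})=o(1)$ to the entropy. Thus
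\[
\CC\le\min\{K\log\Upsilon,\ \Upsilon\log(K+1)\}+\log2+o(1).
\]
Since $\log\Upsilon=O(L^2)$, taking logarithms completes the proof.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abramovich, F. and Grinshtein, V. (2013). Estimation of a sparse group of sparse vectors. {\it Biometrika} 100, 355--370.
\item Babai, L. and Pyber, L. (1994). Permutation groups without exponentially many orbits on the power set. {\it J. Combin. Theory Ser. A} 66, 160--168.
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.
\item Cai, T. T., Zhang, A. R. and Zhou, Y. (2022). Sparse group lasso: optimal sample complexity, convergence rate, and statistical inference. {\it IEEE Trans. Inform. Theory} 68, 5975--6002.
\item Dixon, J. D. and Mortimer, B. (1996). {\it Permutation Groups}. Springer.
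\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it J. Amer. Statist. Assoc.} 96, 1348--1360.
\item Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. In {\it Optimality: The Third Erich L. Lehmann Symposium}. arXiv:0802.1319.
\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Trans. Inform. Theory} 51, 1261--1282.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Han, Y., Niles-Weed, J., Shen, Y. and Wu, Y. (2025). Besting Good--Turing: optimality of non-parametric maximum likelihood for distribution estimation. Preprint.
\item Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. {\it Ann. Math. Statist.} 26, 37--51.
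\item Huang, J., Ma, S., Xie, H. and Zhang, C.-H. (2009). A group bridge approach for variable selection. {\it Biometrika} 96, 339--355.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Ann. Statist.} 37, 1647--1684.
\item Le Cam, L. (1986). {\it Asymptotic Methods in Statistical Decision Theory}. Springer.
\item Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.
\item Mar\'oti, A. (2002). On the orders of primitive groups. {\it J. Algebra} 258, 631--640.
\item Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. {\it Advances in Neural Information Processing Systems} 33.
\item Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
\item Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. {\it Proc. Second Berkeley Symp. Math. Statist. Probab.}
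\item Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. {\it Ann. Statist.} 48, 738--762.
\item Scott, L. L. (1980). Representations in characteristic $p$. {\it Proc. Sympos. Pure Math.} 37, 319--331.
\item Weinstein, A. (2021). On the minimum attainable risk in permutation invariant problems. arXiv:2110.06250.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. {\it Ann. Statist.} 27, 1564--1599.
\item Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. {\it J. Roy. Statist. Soc. Ser. B} 68, 49--67.
\item Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. {\it Ann. Statist.} 33, 54--100.
\item Zhao, P., Rocha, G. and Yu, B. (2009). The composite absolute penalties family for grouped and hierarchical variable selection. {\it Ann. Statist.} 37, 3468--3497.
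\item Zhou, N. and Zhu, J. (2010). Group variable selection via a hierarchical lasso and its oracle property. arXiv:1006.2871.
\end{list}

\end{document}
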